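# Blind Separation of Positive Sources by Gradient Search: Global Convergence Stops at Two Sources

Claude

*Autonomous unpublished manuscript*

Independent sources that are nonnegative and well grounded can be separated by rotating their whitened mixtures into the positive orthant. The main theorem of Oja and Plumbley (2004) asserts that a gradient flow for finding this rotation strictly decreases its cost unless the outputs are all nonnegative or all nonpositive. We show that this theorem cannot be proved at full strength, because it is false whenever there are three or more sources. Its consequence, convergence from almost every starting point, fails too: in every dimension above two, we construct sources whose cost has a spurious local minimum. We give short, self-contained proofs of corrected statements. The theorem holds wherever at least one output has constant sign, and hence in full for two sources. In every dimension, the flow converges locally if the source densities are bounded below near zero.

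## 1 Introduction

In independent component analysis (ICA; see Hyvärinen, Karhunen, & Oja, 2001), one observes

$$\mathbf{x}=\mathbf{A}\mathbf{s}, \tag{1.1}$$

where $\mathbf{A}$ is an unknown invertible $n\times n$ matrix, $n\ge2$, and tries to recover the sources $s_1,\dots,s_n$. Throughout this letter, the sources are independent, have unit variance, and are nonnegative. They are also *well grounded*: $P(s_i<\delta)>0$ for all $\delta>0$. Sign conditions on random variables are meant with probability one.

Let $\mathbf{z}$ be the observation after whitening without centering, and let $\mathbf{y}=\mathbf{W}\mathbf{z}$ with $\mathbf{W}$ orthogonal. Plumbley (2002) showed that the outputs $y_i$ are a permutation of the sources exactly when they are all nonnegative. Writing $\mathbf{f}=\mathbf{f}(\mathbf{y})$ for the vector with elements $f_i=\min(0,y_i)$, one is led to minimize

$$J=E\{\|\mathbf{f}\|^2\}. \tag{1.2}$$

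Algorithms for this task were given by Plumbley (2003) and Plumbley and Oja (2004). Oja and Plumbley (2004) analyzed the flow

$$\frac{d\mathbf{W}}{dt}=-\mathbf{M}\mathbf{W},\qquad \mathbf{M}=(\mu_{ij})=E\{\mathbf{f}\mathbf{y}^T-\mathbf{y}\mathbf{f}^T\}, \tag{1.3}$$

whose form goes back to Cardoso and Laheld (1996). A discrete-time version was later studied by Ye (2006). The main result of Oja and Plumbley, their theorem 3, is the following.

**Claim.** *Along the flow 1.3, $dJ/dt<0$ wherever the outputs are neither all nonnegative nor all nonpositive.*

They conclude that every local minimum of $J$ is global and that the flow finds the sources from almost every initial matrix.

We do not give a simpler proof of the claim as stated, because **the claim and both conclusions are false for $n\ge3$**. We know of no earlier correction. Our results are these:

- For $n=2$, the claim holds for all source distributions, with a proof of a few lines (theorem 3).
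- For $n\ge3$, it fails for all source distributions (theorem 4). For identically distributed sources, there is an explicit counterexample (theorem 1).
- For every $n$, the flow converges locally under a lower bound on the source mass near zero (theorem 5).
- For every $n\ge3$, some sources give a spurious local minimum that traps an open set of initial matrices (theorem 6).

Section 2 gives the explicit counterexample and locates the error in the published proof. Section 3 finds the extrema of the cost, and section 4 treats convergence. Section 5 constructs the spurious minimum, and section 6 concludes. The proofs use no result from the ICA literature.

## 2 Prewhitening and a Stationary Rotation

The covariance of $\mathbf{x}$ is $\mathbf{A}\mathbf{A}^T$, so we may whiten by $\mathbf{z}=\mathbf{V}\mathbf{x}$ with $\mathbf{V}=(\mathbf{A}\mathbf{A}^T)^{-1/2}$. The matrix $\mathbf{V}\mathbf{A}$ is orthogonal. In terms of $\mathbf{U}=(u_{ij})=\mathbf{W}\mathbf{V}\mathbf{A}$, we have

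$$\mathbf{y}=\mathbf{U}\mathbf{s},\qquad \frac{d\mathbf{U}}{dt}=-\mathbf{M}\mathbf{U}. \tag{2.1}$$

From now on, $J$ and $\mathbf{M}$ are regarded as functions of $\mathbf{U}$ in the orthogonal group $O(n)$. Matrices carry the Frobenius norm and inner product, $\mathbf{e}_k$ is the $k$th coordinate vector, and $\mathbf{1}=(1,\dots,1)^T$.

Since $\mathbf{f}$ is 1-Lipschitz and $E\{\|\mathbf{s}\|^2\}<\infty$, the matrix $\mathbf{M}$ is locally Lipschitz in $\mathbf{U}$, and $J$ may be differentiated under the expectation. Since $\mathbf{M}$ is skew-symmetric, $\mathbf{U}^T\mathbf{U}$ is constant along the flow. Solutions starting in $O(n)$ therefore stay there, exist for all time, are unique, and depend continuously on the initial point. The stationary points are those with $\mathbf{M}=0$.

The signs of the outputs can be read off from $\mathbf{U}$.

**Lemma 1.** *For each $k$, there is an event of positive probability on which $u_{ik}y_i>0$ for all $i$ with $u_{ik}\ne0$. Hence $y_i$ is nonnegative (nonpositive) if and only if row $i$ of $\mathbf{U}$ is.*

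**Proof.** The support of $s_k$ contains some $a>0$, and the support of every other source contains $0$. By independence, $\mathbf{s}$ falls in each neighborhood of $a\mathbf{e}_k$ with positive probability. At that point $y_i=au_{ik}$, and strict signs persist nearby. The last assertion follows from this and $\mathbf{s}\ge0$. ∎

Consider now the symmetric orthogonal matrix

$$\mathbf{H}=\frac2n\mathbf{1}\mathbf{1}^T-\mathbf{I},\qquad\text{which for } n=3 \text{ is }\quad \frac13\begin{pmatrix}-1&2&2\\2&-1&2\\2&2&-1\end{pmatrix}. \tag{2.2}$$

**Theorem 1.** *Let $n\ge3$, and let the sources be identically distributed. Then $\mathbf{U}=\mathbf{H}$ is a stationary point at which every output takes both signs. In particular, the claim is false.*

**Proof.** Every row of $\mathbf{H}$ has entries of both signs, so every output takes both signs by lemma 1. Exchanging $s_i$ and $s_j$ preserves the distribution of $\mathbf{s}$ and exchanges $y_i$ and $y_j$. Thus $E\{f_iy_j\}=E\{f_jy_i\}$, which says that $\mathbf{M}=0$. ∎

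The published proof relies on the assertion that some row of $\mathbf{U}$, or its negative, must lie in the positive orthant. This is true in the plane, but $\mathbf{H}$ violates it in every higher dimension.

## 3 The Cost Function and Its Extrema

The description of the global minima by Plumbley (2002) and Oja and Plumbley (2004, theorem 2) is correct. We include a proof.

**Theorem 2.** *The outputs are all nonnegative, or equivalently $J(\mathbf{U})=0$, exactly when $\mathbf{U}$ is a permutation matrix. They are all nonpositive, or equivalently $J(\mathbf{U})$ is maximal, exactly when $-\mathbf{U}$ is a permutation matrix.*

**Proof.** By lemma 1, $J(\mathbf{U})=0$ if and only if $\mathbf{U}$ has no negative entry. Orthonormal nonnegative rows have disjoint nonempty supports, so $n$ of them must be the $n$ coordinate vectors. The second assertion follows from $J(\mathbf{U})+J(-\mathbf{U})=E\{\|\mathbf{s}\|^2\}$. ∎

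To study $J$ near a given matrix, we write orthogonal perturbations as $\mathbf{I}+\mathbf{D}$ and put $d=\|\mathbf{D}\|$ and $\mathbf{K}=\frac12(\mathbf{D}-\mathbf{D}^T)$. Orthogonality gives

$$\mathbf{D}+\mathbf{D}^T=-\mathbf{D}^T\mathbf{D},\qquad \|\mathbf{D}-\mathbf{K}\|\le d^2/2. \tag{3.1}$$

## 4 Convergence of the Gradient Flow

Call an output *one-signed* if it is nonnegative or nonpositive. The following is the corrected form of the claim.

**Theorem 3.** *Along the flow, $dJ/dt=-\|\mathbf{M}\|^2$. If at least one output is one-signed, then $dJ/dt<0$ unless the outputs are all nonnegative or all nonpositive. For $n=2$, some output is always one-signed, so the claim holds as stated.*

**Proof.** For every skew-symmetric $\mathbf{S}$, the definition of $\mathbf{M}$ gives

$$\langle\mathbf{M},\mathbf{S}\rangle=2E\{\mathbf{f}^T\mathbf{S}\mathbf{y}\}. \tag{4.1}$$

Hence $dJ/dt=-2E\{\mathbf{f}^T\mathbf{M}\mathbf{y}\}=-\|\mathbf{M}\|^2$.

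Suppose that $\mathbf{M}=0$ and $y_i$ is one-signed. Since $\mathbf{f}(-\mathbf{y})=\mathbf{f}(\mathbf{y})-\mathbf{y}$, replacing $\mathbf{U}$ by $-\mathbf{U}$ only changes the sign of $\mathbf{M}$, so we may assume $y_i\ge0$. For $j\ne i$, we then have $0=\mu_{ji}=E\{f_jy_i\}$, that is,

$$P(y_i>0,\ y_j<0)=0. \tag{4.2}$$

By lemma 1, row $i$ is nonnegative and no column has $u_{ik}>0>u_{jk}$. All terms of $\sum_ku_{ik}u_{jk}=0$ are therefore nonnegative, and so they vanish. Thus $y_i$ and $y_j$ involve disjoint sets of sources and are independent. As $P(y_i>0)>0$, equation 4.2 gives $y_j\ge0$.

For $n=2$, orthogonality of the columns reads $u_{11}u_{12}+u_{21}u_{22}=0$. One of these products is nonnegative, and the corresponding output is one-signed. ∎

The first identity is the usual one for a gradient flow, and it is the matrix form of the first half of Oja and Plumbley's proof. Testing $\mathbf{M}=0$ against a nonnegative output is also their idea. The independence step is added because that output may vanish with positive probability.

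Call a closed ball in $O(n)$ a *trap* if the value of $J$ at its center is less than the minimum $b$ of $J$ on its bounding sphere. The points of the ball with $J<b$ form an open neighborhood of the center. No trajectory can leave this neighborhood, because $J$ never increases.

**Theorem 4.** *For $n=2$, every trajectory that does not start at a global maximum of $J$ converges to a permutation matrix. For $n\ge3$, whatever the source distributions, there is a stationary point at which every output takes both signs.*

**Proof.** Suppose that the only stationary points are the permutation matrices and their negatives. By theorems 2 and 3, this is the case for $n=2$.

Take a trajectory that does not start at a global maximum. Since $\int_0^\infty\|\mathbf{M}\|^2dt\le J(\mathbf{U}(0))$ and $O(n)$ is compact, it has a stationary limit point. This point is not a global maximum, so it is a permutation matrix, and $J$ decreases to zero. The trajectory is continuous and approaches the finite set of permutation matrices, so it converges to one of them. This proves the first assertion.

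Now let $n\ge3$, under the same supposition. The rotation group $SO(n)$ is a connected manifold of dimension at least three, so it remains connected when the finitely many global maxima are removed. We have just shown that what remains is the disjoint union of the basins of attraction of the $n!/2\ge3$ even permutation matrices.

Each basin is nonempty and open. Indeed, a small ball around a permutation matrix is a trap containing no other permutation matrix, and trajectories depend continuously on their initial points. This contradicts connectedness. Hence there is a further stationary point, and by theorems 2 and 3, none of its outputs is one-signed. ∎

The second part is an elementary form of the classical mountain pass principle.

In higher dimensions, local convergence survives under a quantitative form of well-groundedness. The condition below holds, for instance, when each source has a density bounded below by a positive constant on an interval starting at zero.

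**Theorem 5.** *Suppose that for some $\kappa>0$, we have $P(s_i\le\delta)\ge\kappa\delta$ for all $i$ and $0<\delta\le1$. Then there is $J_0>0$ such that every trajectory with $J(\mathbf{U}(0))<J_0$ converges to a permutation matrix $\mathbf{P}$, with $\|\mathbf{U}(t)-\mathbf{P}\|=O(1/t)$.*

**Proof.** Let $d>0$ be the distance from $\mathbf{U}$ to the nearest permutation matrix, and suppose that it is small. Relabeling the outputs changes neither $J$ nor $\|\mathbf{M}\|$, so we may take $\mathbf{U}=\mathbf{I}+\mathbf{D}$ with $\|\mathbf{D}\|=d$.

By skew-symmetry, some off-diagonal entry of $\mathbf{K}$ is at most $-\|\mathbf{K}\|/n$. By equation 3.1, the corresponding entry of $\mathbf{U}$ satisfies $u_{ij}\le-d/(2n)$ for small $d$. Consider the event

$$s_j\ge1,\qquad s_i\le\frac{d}{8n},\qquad s_k\le\frac1{8n^2}\quad(k\ne i,j).$$

Since $E\{s_j^2\}\ge1$, we have $P(s_j\ge1)>0$, so the event has probability at least a positive constant times $d$. On it, $y_i\le-d/(4n)$, because $u_{ii}\le1$ and $|u_{ik}|\le d$ for $k\ne i$. Thus, for some $c>0$ depending only on the sources,

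$$J\ge cd^3. \tag{4.3}$$

Next, $-\mathbf{D}^T\mathbf{y}=\mathbf{y}-\mathbf{s}$, so equation 3.1 gives $\mathbf{K}\mathbf{y}=\mathbf{y}-\mathbf{s}-\frac12\mathbf{D}^T\mathbf{D}\mathbf{y}$. Also $\mathbf{f}^T\mathbf{y}=\|\mathbf{f}\|^2$ and $\mathbf{f}^T\mathbf{s}\le0$. By equation 4.1 and the Cauchy-Schwarz inequality,

$$d\,\|\mathbf{M}\|\ge\langle\mathbf{M},\mathbf{K}\rangle\ge2J-d^2\sqrt{J\,E\{\|\mathbf{s}\|^2\}}\ge J, \tag{4.4}$$

where the last step holds for small $d$ by equation 4.3. Together, equations 4.3 and 4.4 give $\|\mathbf{M}\|^2\ge c^{2/3}J^{4/3}$.

By compactness and theorem 2, these estimates hold throughout some sublevel set $J<J_0$, which the flow cannot leave. Integrating $dJ/dt\le-c^{2/3}J^{4/3}$ yields $J\le27/(c^2t^3)$, and then $d\le3/(ct)$. By continuity, the nearest permutation matrix is eventually constant. ∎

## 5 An Example with a Spurious Minimum

If the additional stationary points were all unstable, convergence from almost everywhere might still hold. We now show that $\mathbf{H}$ can be a local minimum. The sources will vanish with a small probability $\varepsilon$, and $\mathbf{H}$ will produce negative outputs only when at least two of them vanish together. Any small move away from $\mathbf{H}$ then incurs a cost on events of probability of order $\varepsilon$, while it can gain only on events of order $\varepsilon^2$.

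The geometry has precedents. For $n=3$, the matrix $\mathbf{H}$ and the six vectors $\mathbf{v}_{ij}$ below are, up to scale, the borderline case of an example on the uniqueness of nonnegative matrix factorization by Laurberg, Christensen, Plumbley, Hansen, and Jensen (2008). Lemma 2 is an infinitesimal rigidity statement of the kind studied by Krone and Kubjas (2021). The matrix $\mathbf{H}$ also occurs as a local maximizer of the entrywise 1-norm on $O(n)$ (Banica, Nechita, & Życzkowski, 2012).

For $i\ne j$, let $\mathbf{v}_{ij}=\mathbf{1}-\mathbf{e}_i+\mathbf{e}_j$, so that $\mathbf{H}\mathbf{v}_{ji}=\mathbf{v}_{ij}$. For any $n\times n$ matrix $\mathbf{D}$, put

$$G(\mathbf{D})=\sum_{i\ne j}\min\bigl(0,(\mathbf{D}\mathbf{v}_{ij})_i\bigr)^2. \tag{5.1}$$

**Lemma 2.** *There are $\gamma,\rho>0$, depending only on $n$, such that $G(\mathbf{D})\ge\gamma d^2$ whenever $\mathbf{I}+\mathbf{D}$ is orthogonal and $d=\|\mathbf{D}\|\le\rho$.*

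**Proof.** Let $\mathbf{S}$ be skew-symmetric with row sums $r_i$, and suppose $G(\mathbf{S})=0$. The numbers $(\mathbf{S}\mathbf{v}_{ij})_i=r_i+S_{ij}$ are then nonnegative. By skew-symmetry, their sum over all pairs $i\ne j$ is zero, so they all vanish. Summing over $j\ne i$ for fixed $i$ gives $nr_i=0$, and hence $\mathbf{S}=0$.

By continuity, $G$ therefore has a positive lower bound $\gamma$ on a neighborhood of the compact set of skew-symmetric matrices of norm one. By equation 3.1, $\mathbf{D}/d$ lies in this neighborhood for small $d>0$. Finally, $G(\mathbf{D})=d^2G(\mathbf{D}/d)$. ∎

**Theorem 6.** *Let $n\ge3$. Let $\xi_1,\dots,\xi_n$ be independent and take the values $0,1,2$ with probabilities $\varepsilon,\frac{1-\varepsilon}2,\frac{1-\varepsilon}2$. Let $\sigma^2$ be their variance, and put $s_i=\xi_i/\sigma$. For all sufficiently small $\varepsilon>0$:*

1. *The matrix $\mathbf{H}$ is a strict local minimum of $J$, and $J(\mathbf{H})>0$.*
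2. *Along all trajectories starting in some neighborhood of $\mathbf{H}$, the cost stays bounded away from zero.*

*There are also identically distributed sources with a positive density on $[0,\infty)$ for which $J$ has a local minimum of positive value and assertion 2 holds.*

**Proof.** The sources satisfy the standing assumptions, and $J(\mathbf{H})>0$ by theorem 2. Take $\varepsilon\le1/2$, and let $\mathbf{U}=(\mathbf{I}+\mathbf{D})\mathbf{H}$ be orthogonal with $d\le\rho$. Let $Z$ be the event that at least two entries of $\boldsymbol\xi$ are zero. We split $\sigma^2J(\mathbf{U})=E\{\|\mathbf{f}(\mathbf{U}\boldsymbol\xi)\|^2\}$ according to whether $Z$ occurs.

*Outside $Z$.* We have $(\mathbf{H}\boldsymbol\xi)_i=2m-\xi_i$, where $m$ is the average of the entries of $\boldsymbol\xi$. If some entry is $2$, then $m\ge1$. Otherwise all entries are at most $1$, and $m\ge(n-1)/n\ge1/2$. In both cases $\mathbf{H}\boldsymbol\xi\ge0$, so this part of the cost is zero at $\mathbf{H}$.

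Each value $\boldsymbol\xi=\mathbf{v}_{ji}$ lies outside $Z$ and has probability at least $4^{1-n}\varepsilon$. The $i$th entry of $\mathbf{U}\mathbf{v}_{ji}=(\mathbf{I}+\mathbf{D})\mathbf{v}_{ij}$ is $(\mathbf{D}\mathbf{v}_{ij})_i$. By lemma 2, this part of the cost is at least $4^{1-n}\varepsilon\gamma d^2$ at $\mathbf{U}$.

*On $Z$.* Put $\mathbf{h}=\mathbf{H}\boldsymbol\xi$ and $\mathbf{C}=E\{\mathbf{f}(\mathbf{h})\mathbf{h}^T1_Z\}$, where $1_Z$ is the indicator of $Z$. Exchanging two sources preserves $Z$, so $\mathbf{C}$ is symmetric, as in theorem 1. From $\|\mathbf{h}\|^2\le4n$ and $P(Z)\le n^2\varepsilon^2/2$, we get $\|\mathbf{C}\|\le2n^3\varepsilon^2$. The function $\|\mathbf{f}(\cdot)\|^2$ is convex with gradient $2\mathbf{f}$. In passing from $\mathbf{H}$ to $\mathbf{U}$, the change in this part of the cost is therefore at least

$$2\langle\mathbf{D},\mathbf{C}\rangle=\langle\mathbf{D}+\mathbf{D}^T,\mathbf{C}\rangle=-\langle\mathbf{D}^T\mathbf{D},\mathbf{C}\rangle\ge-2n^3\varepsilon^2d^2. \tag{5.2}$$

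Adding the two parts, we obtain

$$\sigma^2\bigl[J(\mathbf{U})-J(\mathbf{H})\bigr]\ge\varepsilon\,\bigl(4^{1-n}\gamma-2n^3\varepsilon\bigr)\,\|\mathbf{U}-\mathbf{H}\|^2. \tag{5.3}$$

The coefficient is positive for small $\varepsilon$, which proves assertion 1. The ball $B$ of radius $\rho$ around $\mathbf{H}$ is then a trap with $\min_BJ>0$, which proves assertion 2.

For the last statement, fix such an $\varepsilon$ and use the sources

$$s_i'=\frac{\xi_i+\eta\zeta_i}{\sqrt{\sigma^2+\eta^2}},\qquad\eta>0,$$

where the $\zeta_i$ are standard exponential variables, independent of each other and of $\boldsymbol\xi$. These sources satisfy the standing assumptions and have a positive density on $[0,\infty)$. Since $\mathbf{f}$ is 1-Lipschitz, their cost $J'$ obeys

$$\sup_{\mathbf{U}}\left|\sqrt{J'(\mathbf{U})}-\sqrt{J(\mathbf{U})}\right|\le\sqrt{E\{\|\mathbf{s}'-\mathbf{s}\|^2\}}\longrightarrow0\qquad(\eta\to0).$$

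For small $\eta$, the ball $B$ is thus still a trap, and $\min_BJ'>0$. This minimum is attained in the interior of $B$, so it is a local minimum on $O(n)$. ∎

The failure can occur with a nonnegative mixing matrix and the standard initialization. Take $\mathbf{A}=\mathbf{1}\mathbf{1}^T-\mathbf{I}$, so that each sensor receives all sources but one. This matrix has eigenvalue $n-1$ on $\mathbf{1}$ and $-1$ on the orthogonal complement, so $\mathbf{V}\mathbf{A}=\mathbf{H}$. The choice $\mathbf{W}(0)=\mathbf{I}$ starts the flow at the center of the trap, and sufficiently small changes in $\mathbf{W}(0)$ do not release it.

## 6 Discussion

The global convergence theorem for nonnegative ICA is a theorem about two sources. In that case, it follows from the identity $dJ/dt=-\|\mathbf{M}\|^2$ and the presence of a one-signed output. With three or more sources, further stationary points always exist, and they can be local minima. Requiring positive densities does not remove these minima.

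The cost function still identifies the sources in every dimension, since it vanishes only at the permutations. Under the hypothesis of theorem 5, a uniformly random orthogonal initial matrix leads to separation with positive probability, which supports the use of restarts. We have not determined whether that hypothesis can be weakened to well-groundedness alone, or which source distributions give convergence from almost everywhere when $n\ge3$.
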